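# GRID-k: Approximating Counts of k-Node Graphlets to Small Additive Error Faster than Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequencies of $k$-node graphlets are standard features for comparing and classifying graphs. On a graph with $m$ edges, sampling methods such as MOSS-5 estimate them to additive error $\varepsilon$ in time $\tilde O(m+\varepsilon^{-2})$. We show that this rate is not optimal at high precision. For every fixed $k\ge3$ and every graph, we give unbiased estimators of all $k$-node graphlet counts, with standard error at most $\varepsilon$ times the total count, in expected time $\tilde O(m+m^{\delta}\varepsilon^{-2+2\delta})$. The constant $\delta>1/19$ does not depend on $k$. The gain is polynomial whenever $\varepsilon\le m^{-1/2-\Omega(1)}$. No such gain is possible for $\varepsilon\ge m^{-1/2}$, where $\Omega(\varepsilon^{-2})$ queries are necessary. On $n$-node graphs with $\Omega(n^2)$ edges, we reach error $n^{-25/24}$ in near-linear time, whereas independent sampling reaches about $n^{-1}$. The method combines signed sums of nested node samples with fast matrix multiplication. Its guarantees are asymptotic and concern additive error, not the relative error of rare graphlets.

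**Index Terms**—Graphlet counting, subgraph sampling, variance reduction, sparse grids, matrix multiplication

## 1 Introduction

Graphlets are small connected induced subgraph patterns. Their counts are used to find network motifs [2], and the vector of normalized counts is the input of the graphlet kernel [3]. Exact counting is expensive already for five nodes [8], so the counts are usually estimated. Wedge sampling [4] does this for three nodes and path sampling [5] for four. The method MOSS-5 of Wang et al. [1] handles five nodes, and color coding [6] and Bressan's uniform sampler [7] handle any fixed number.

Wang et al. derive the variances of their estimators in order to find how much work a prescribed accuracy requires. The answer has the same form for all these samplers. After a pass over the graph, $K$ units of work give an error proportional to $K^{-1/2}$. Error $\varepsilon$ therefore costs about $m+\varepsilon^{-2}$. The second term is the bottleneck when $K>m$, and budgets of this size are used in practice: the largest budget in [1] exceeds the number of edges of four of its nine graphs.

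A variance formula gives the cost of accuracy for one sampler. It leaves open whether that cost belongs to the problem. The usual lower bound for estimating a mean says nothing when $K>m$, because the algorithm can then read the whole graph. Still, to our knowledge, the only general options in this range have been to pay for $K$ samples or to count exactly.

There are two obstacles to doing better. First, independent samples share no work. One can sample a set of nodes and count all graphlets inside it, but these graphlets overlap so much that the variance grows. Second, the standard way to share work is fast matrix multiplication, which gives no direct saving on a sparse graph.

We propose a method, GRID-$k$, that overcomes both. It takes a signed sum over node samples of many shapes, in which the variance caused by overlaps cancels. It then reduces each sample to a sum over triples. The dense part of this sum is evaluated by matrix multiplication, and the remainder is so small that few random trials estimate it well. Our contributions, for any fixed $k\ge 3$, are as follows.

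- **All graphs.** Let $N$ be the total number of $k$-node graphlet occurrences. GRID-$k$ gives unbiased estimates of all counts with total variance at most $N^2/K$, which is the worst-case guarantee of $K$ uniform samples. Its expected time is
$$\tilde O\big(m+m^{\delta}K^{1-\delta}\big),\qquad \delta=\frac{3-\omega}{9+\omega},$$
where $\omega<3$ is any achievable matrix multiplication exponent (Theorem 5). There is no assumption on degrees, density or mixing time. With $\omega=2.372$, the graphlet frequencies are obtained to additive error $\varepsilon$ in expected time $\tilde O(m+m^{0.056}\varepsilon^{-1.89})$.
- **Dense graphs.** If $m=\Omega(n^2)$, the expected time improves to $\tilde O(n^2+n^{1.256}\varepsilon^{-0.744}+\varepsilon^{-1.75})$. It is $\tilde O(n^2)$ for $\varepsilon\ge n^{-25/24}$ (Theorem 6).
- **The threshold.** Mean square error $N^2/K$ requires $\Omega(\min\{K,m\})$ queries in the worst case (Theorem 7). Thus the Monte Carlo cost $K$ is necessary up to $K=m$, and is beaten polynomially as soon as $K\ge m^{1+\Omega(1)}$.

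Section 2 formulates the problem. Section 3 describes and analyzes GRID-$k$. Section 4 proves the lower bound and compares guarantees. Section 5 reviews related work, and Section 6 concludes.

## 2 Problem Formulation

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m\ge1$ edges, given by adjacency lists. Let $d_v$ be the degree of $v$, and fix $k\ge3$. Components with fewer than $k$ nodes are irrelevant and can be deleted in linear time, so we assume that there are none.

Let $G_1,\dots,G_g$ be the connected $k$-node graphs up to isomorphism. The *graphlet count* $\eta_i$ is the number of node sets of $G$ that induce a copy of $G_i$. Put $N=\sum_i\eta_i$. The *frequency* of $G_i$ is $\eta_i/N$.

If $N$ is known, $K$ independent uniform graphlet samples estimate the counts with total variance $\sum_i\eta_i(N-\eta_i)/K\le N^2/K$. Our problem is to compute, as quickly as possible, estimates with the same guarantee:
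$$\mathbb E(\hat\eta_i)=\eta_i\quad(1\le i\le g),\qquad \sum_{i=1}^g\mathrm{Var}(\hat\eta_i)\le\frac{N^2}{K}.\tag{1}$$

We use a randomized word RAM with $O(\log n)$-bit words. Fix a constant $\omega\in[2,3)$ such that two $t\times t$ zero-one matrices can be multiplied over the integers in time $t^\omega\,\mathrm{polylog}(t)$. Put
$$\beta=3-\omega,\qquad \delta=\frac{\beta}{12-\beta}.$$
Strassen's algorithm [9] already gives $\delta>0.016$. By [10] we may take $\omega=2.372$, which gives $\delta>1/19$. The bound $9/4$ in the recent preprint [11] allows any $\delta<1/15$, but we do not rely on it.

Constants in $O(\cdot)$ may depend on $k$ and $\omega$, and $\tilde O(\cdot)$ also hides a factor $(\log n)^{O(k)}$. Sets are stored in balanced search trees, so a membership or adjacency test costs $\tilde O(1)$. Table 1 collects the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
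| $\eta_i$, $N$ | graphlet counts and their sum |
| $K$ | number of samples whose accuracy is to be matched |
| $r$, $t$ | speedup factor and matrix block size |
| $H$, $h$ | a connected pattern and its number of nodes |
| $V_i$, $D$ | allowed images of pattern node $i$, and a bound on their degrees |
| $\Phi$, $M$ | allowed homomorphisms, and an upper bound on their number |
| $s=(s_1,\dots,s_h)$ | shape of a node sample |
| $s(I)$, $s(H)$ | product of $s_i$ over $i\in I$, and over all nodes of $H$ |
| $C_s$ | number of homomorphisms inside the sample of shape $s$ |

## 3 Our Method of Estimating k-Node Graphlet Counts

GRID-$k$ first reduces graphlet counts to homomorphism counts (Section 3.1). It then uses two sub-methods. *Grid sampling* (Section 3.2) replaces each homomorphism count by counts inside a few node samples. *Rectangle sampling* (Section 3.3) estimates a sum over triples. Section 3.4 connects the two.

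The speedup is controlled by an integer $r\ge2$. In Sections 3.3 and 3.4 we assume that
$$t=\lceil r^{4/\beta}\rceil,\qquad K=\frac{4mt^3}{r},\tag{2}$$
and we aim for time $\tilde O(K/r)$. Note that $t\ge t^\beta\ge r^4$ and $K/r\ge m$. Section 3.5 chooses $r$ for an arbitrary budget.

### 3.1 Reduction to Rooted Instances

A *homomorphism* from $H$ to $G$ is a map of nodes, not necessarily injective, that sends edges to edges. A *rooted instance* consists of:

- a connected graph $H$ on $\{1,\dots,h\}$, with $2\le h\le k$ and with node 1 as its root;
- a power of two $D\ge1$;
- lists $V_1,\dots,V_h\subseteq V$ of nodes of degree at most $D$, with $V_1\neq\emptyset$.

The instance is *tight* if every node of $V_1$ has degree greater than $D/2$. Let $\Phi$ be the set of homomorphisms $\varphi$ from $H$ to $G$ with $\varphi(i)\in V_i$ for all $i$. Choosing images along a spanning tree of $H$ shows that
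$$|\Phi|\le M:=|V_1|D^{h-1}.$$

**Theorem 1.** *Each $\eta_i$ is a linear combination, with rational coefficients of size $O(1)$, of the values $|\Phi|$ of $O(\log n)$ tight instances. These can be constructed in time $\tilde O(m)$. Every tight instance satisfies*
$$|V_1|D\le4m,\qquad M=O(N).\tag{3}$$

**Proof.** We use two standard identities [12], [13]. By inclusion–exclusion over non-edges, $|\mathrm{Aut}(G_i)|\,\eta_i$ is a signed sum of the numbers of injective homomorphisms from the supergraphs of $G_i$ on the same nodes. By Möbius inversion over node partitions, each such number is an integer combination of the homomorphism counts of the quotients of that supergraph. All these quotients are connected, and those with a loop contribute zero. It therefore suffices to treat the homomorphisms from a connected $H$ with between 2 and $k$ nodes.

Give $v\in V$ the class $\lceil\log_2d_v\rceil$. Partition the homomorphisms by the largest class $J$ in their image and the first pattern node $j$ that attains it. In one part, node $j$ has an image of class $J$, earlier nodes have images of class less than $J$, and later nodes have images of class at most $J$. If class $J$ is nonempty, this is a tight instance with root $j$ and $D=2^J$.

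In a tight instance, $|V_1|D\le\sum_v2d_v=4m$ and $M\le\sum_v(2d_v)^{k-1}$. Each node $v$ lies in at least $\max\{1,\binom{d_v}{k-1}\}\ge(d_v/(k-1))^{k-1}$ connected induced $k$-node subgraphs. Hence $\sum_vd_v^{k-1}\le k(k-1)^{k-1}N$. □

### 3.2 The Grid Sampling Method

Fix a rooted instance and a budget $K$, and put
$$L=\frac{KD}{|V_1|}.$$
A *shape* is a vector $s\in\{1,2,4,\dots,D\}^h$. There are $(1+\log_2D)^h$ shapes. Grid sampling has three steps.

*Step 1.* For every pattern node $i$ and every $v\in V_i$, draw an independent uniform rank $\rho_i(v)\in\{1,\dots,D\}$. Let $V_i(x)=\{v\in V_i:\rho_i(v)\le x\}$.

*Step 2.* For every shape with $s(H)\le L$, obtain the *box count*
$$C_s=|\{\varphi\in\Phi:\varphi(i)\in V_i(s_i)\text{ for all }i\}|.$$

*Step 3.* Return
$$Z=\sum_{s(H)\le L}c_s\,\frac{D^h}{s(H)}\,C_s,\qquad c_s=\sum_{\substack{A\subseteq\{i:\,s_i<D\}\\ 2^{|A|}s(H)\le L}}(-1)^{|A|}.\tag{4}$$

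All shapes use the same ranks. The coefficients are those of the sparse grid combination technique [14], [15], and $|c_s|\le2^h$. For now we take the box counts to be exact. Section 3.4 replaces them by estimates.

**Theorem 2.** *For every rooted instance with $L\ge1$, the value $Z$ is an unbiased estimator of $|\Phi|$, and*
$$\mathrm{Var}(Z)\le2^h(1+\log_2D)^{2h}\,\frac{M^2}{K}.$$

**Proof.** Define $\xi_{i,x}(v)=(D/x)\mathbf 1(\rho_i(v)\le x)$. Put $\Delta_{i,1}=\xi_{i,1}$, and $\Delta_{i,x}=\xi_{i,x}-\xi_{i,x/2}$ for $x=2,4,\dots,D$. We have $\mathbb E(\xi_{i,x}(v))=1$ and $\mathbb E(\xi_{i,x}(v)\xi_{i,y}(v))=D/\max\{x,y\}$. It follows that
$$\mathbb E(\Delta_{i,x}(v))=\mathbf 1(x=1),\qquad\mathbb E(\Delta_{i,x}(v)^2)=D/x.\tag{5}$$
For every shape, let
$$Z_s=\sum_{\varphi\in\Phi}\prod_{i=1}^h\Delta_{i,s_i}(\varphi(i)).$$
Since $\sum_{\varphi}\prod_i\xi_{i,s_i}(\varphi(i))=D^hC_s/s(H)$, expanding the differences gives $Z=\sum_{s(H)\le L}Z_s$. Since $\sum_x\Delta_{i,x}=\xi_{i,D}=1$, the sum of $Z_s$ over all shapes is $|\Phi|$. Therefore
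$$|\Phi|-Z=\sum_{s(H)>L}Z_s.\tag{6}$$

Fix a shape with $s(H)>L$. Some $s_i$ exceeds 1, so $\mathbb E(Z_s)=0$ by (5). This proves unbiasedness.

Expand $\mathbb E(Z_s^2)$ over pairs $\varphi,\psi\in\Phi$, and let $A=\{i:\varphi(i)=\psi(i)\}$. By (5) and independence, the pair contributes
$$\prod_{i\in A}\frac D{s_i}\ \prod_{i\notin A}\mathbf 1(s_i=1).$$
If this is nonzero, then $A\ne\emptyset$ and the contribution is $D^{|A|}/s(H)$. Given $\varphi$ and a nonempty $A$, there are at most $D^{h-|A|}$ choices of $\psi$, because $H$ is connected and all images have degree at most $D$. Hence
$$\mathbb E(Z_s^2)\le\frac{2^h|\Phi|D^h}{s(H)}\le\frac{2^hMD^h}{L}=\frac{2^hM^2}{K}.$$
Applying the triangle inequality in $L^2$ to (6) completes the proof. □

Enumerating a box along a spanning tree visits, in expectation, at most
$$M_s:=\frac{|V_1|\,s(H)}{D}\le K\tag{7}$$
complete candidates. Thus grid sampling alone matches the Monte Carlo rate up to logarithms. Its advantage is that the candidates now lie in product sets, where work can be shared.

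### 3.3 The Rectangle Sampling Method

Let $a,b\ge t$ be integers. Let $F$ be the edge set of a bipartite graph whose left nodes have degree at most $b$ and whose right nodes have degree at most $a$. We are given $F$ and $Q\ge1$ *rectangles* $Y_z\times W_z$. Here $Y_z$ is a list of at most $a$ left nodes, and $W_z$ is a list of at most $b$ right nodes. We wish to estimate
$$C=\sum_{z=1}^Q|F\cap(Y_z\times W_z)|.$$
Pad the lists with isolated dummy nodes so that every rectangle has exactly $ab$ positions. Put $u=ab/r$, and let $\kappa\ge1$ be an accuracy parameter. The method has four steps. The first is a form of the dense-piece removal of Abboud et al. [17].

*Step 1 (extract dense pieces).* Set $R=F$. For $z=1,\dots,Q$, let $x$ be the current number of edges of $R$ in rectangle $z$, and do the following.

- Draw $\lceil u\rceil$ independent uniform positions of the rectangle. Let $\hat x$ be $ab$ times the fraction of them that lie in $R$.
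- If $\hat x\ge8u$, scan the rectangle to find $x$.
- If the scan finds $x\ge4u$, make a copy of these $x$ edges. In the copy, repeatedly delete a left node of degree less than $b/r$ or a right node of degree less than $a/r$. The surviving edges form a new *piece* $F_j$, with node sets $Y^j$ and $W^j$. Remove $F_j$ from $R$.

*Step 2 (light pairs).* For each $z$, compute all nonempty sets $Y_z\cap Y^j$ and $W_z\cap W^j$. Call $(z,j)$ *heavy* if $|Y_z\cap Y^j|\ge a/r^2$, and *light* otherwise. For a light pair, count the edges of $F_j$ in rectangle $z$ by scanning $(Y_z\cap Y^j)\times(W_z\cap W^j)$.

*Step 3 (heavy pairs).* For each $j$, form the matrix whose rows are the indicator vectors of $Y_z\cap Y^j$ for the heavy pairs $(z,j)$. Multiply it by the $Y^j\times W^j$ adjacency matrix of $F_j$. Summing row $z$ of the product over $W_z\cap W^j$ counts the edges of $F_j$ in rectangle $z$.

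*Step 4 (remainder).* Estimate $C_R=\sum_z|R\cap(Y_z\times W_z)|$ from $\lceil\kappa Qu\rceil$ fresh independent uniform draws among all $Qab$ positions. Return this estimate plus the counts from Steps 2 and 3.

**Theorem 3.** *Rectangle sampling returns an unbiased estimate of $C$ with variance at most $16Qab/\kappa$. Its expected time is*
$$\tilde O\left(\frac{\kappa Qab}{r}+\frac{t\,|F|}{r^3}\right).$$

**Proof.** *Pieces.* The deletions that produce one piece lose at most $a(b/r)+b(a/r)=2u$ edges. So each piece has at least $2u$ edges, and at most $2u$ edges of $R$ remain in the rectangle that produced it. The pieces are edge-disjoint, so their number is at most $|F|/(2u)$.

A left node has at least $b/r$ edges in each piece that contains it, and has degree at most $b$. It therefore lies in at most $r$ pieces. The same holds for right nodes. Consequently, for every $z$,
$$\sum_j|Y_z\cap Y^j|\le ra,\qquad\sum_j|W_z\cap W^j|\le rb.\tag{8}$$

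*Variance.* Condition on the state before rectangle $z$ is processed. Then $\mathbb E(\hat x)=x$ and $\mathrm{Var}(\hat x)\le xab/u=rx$. Also $u\ge t^2/r\ge r^2$.

If $x\ge16u$, Chebyshev's inequality shows that the scan is skipped with probability at most $4r/x$. The expected number of edges left in the rectangle is then at most $2u+4r\le16u$. If $x<16u$, the same bound is immediate. The set $R$ only shrinks, so its final value satisfies $\mathbb E(C_R)\le16Qu$.

The pieces and $R$ partition $F$, and Steps 2 and 3 are exact. Conditional on Step 1, the output therefore has mean $C$ and variance at most $C_R\,Qab/(\kappa Qu)=rC_R/\kappa$. Taking expectations gives the bound $16Qab/\kappa$.

*Time.* The tests in Step 1 cost $\tilde O(Qu)$, and a scan costs $\tilde O(ab)$. If $x<4u$, a scan occurs with probability at most $rx/(4u)^2\le1/r$. Scans that produce no piece thus cost $\tilde O(Qu)$ in expectation. The other scans, together with storing $F$, cost $\tilde O(r|F|)$, and $r\le t/r^3$.

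In Step 2, each node keeps a list of its pieces. Forming the intersections for one $z$ costs $\tilde O(r(a+b))=\tilde O(u)$. By (8), its light pairs contain at most $(a/r^2)\,rb=u$ positions in total.

In Step 3, let $q_j$ be the number of heavy pairs that involve $F_j$. By (8), each $z$ is in at most $r^3$ heavy pairs, so $\sum_jq_j\le r^3Q$. Using $t\times t$ blocks, the product for $F_j$ costs
$$\tilde O\left(\Big\lceil\frac{q_j}t\Big\rceil\Big\lceil\frac at\Big\rceil\Big\lceil\frac bt\Big\rceil t^\omega\right)=\tilde O\left(\frac{(q_j+t)ab}{t^\beta}\right)=\tilde O\left(\frac{(q_j+t)ab}{r^4}\right).$$
Summing over at most $r|F|/(2ab)$ pieces gives $\tilde O(Qu+t|F|/r^3)$. Step 4 costs $\tilde O(\kappa Qu)$. □

Plain sampling needs on the order of $\kappa Qab$ draws to guarantee this variance. Theorem 3 saves a factor $r$, provided that $a$ and $b$ are large and $F$ is small. We next arrange these conditions for an arbitrary pattern.

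### 3.4 Hybrid Estimator of Box Counts

Fix a tight instance and a shape with $s(H)\le L$. By (2) and (3),
$$L\ge\frac{KD^2}{4m}=\frac{t^3D^2}{r}.\tag{9}$$

Let $T$ be a depth-first search tree of $H$ rooted at node 1. Every edge of $H$ joins a node to one of its ancestors in $T$. For a set $I$ that is connected in $T$, let $\Phi_I$ be the set of homomorphisms from $H[I]$ to $G$ that send each $i\in I$ into $V_i(s_i)$. Two maps on disjoint sets are *compatible* if they preserve all edges of $H$ between those sets. Put $\lambda=\lceil(k+6)\log_2n\rceil$. The hybrid estimator $\hat C_s$ is computed as follows.

*Step 1.* Check that, for every $i$, each node of degree at most $D$ has at most $\lambda s_i$ neighbors in $V_i(s_i)$. If the check fails, return $C_s$ computed by brute force.

*Step 2.* If every root-to-leaf path $P$ of $T$ has $s(P)\le L/r$, return $C_s$ computed by dynamic programming on $T$.

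*Step 3.* Otherwise, take a root-to-leaf path $P$ with $s(P)>L/r$. Let $P_3$ be its shortest final segment with $s(P_3)\ge t$. Let $P_2$ be the shortest final segment of $P\setminus P_3$ with $s(P_2)\ge t$, and let $P_1$ be the rest of $P$. Let $I_j$ consist of the nodes whose nearest ancestor on $P$, possibly the node itself, lies in $P_j$.

*Step 4.* If $H$ has no edge between $I_1$ and $I_3$, return $C_s$ computed from $\Phi_{I_1\cup I_2}$ and $\Phi_{I_2\cup I_3}$.

*Step 5.* Otherwise, regard $F=\Phi_{I_2\cup I_3}$ as a set of edges between $\Phi_{I_2}$ and $\Phi_{I_3}$. For each $z\in\Phi_{I_1}$, let $Y_z\subseteq\Phi_{I_2}$ and $W_z\subseteq\Phi_{I_3}$ consist of the maps compatible with $z$. Return zero if $\Phi_{I_1}$ is empty. If it is not, apply rectangle sampling with
$$a=\lambda^{|I_2|}s(I_2),\qquad b=\lambda^{|I_3|}s(I_3),\qquad\kappa=K/M_s.$$

**Theorem 4.** *Under (2), for a tight instance and a shape with $s(H)\le L$, the hybrid estimator is well defined and satisfies*
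$$\mathbb E(\hat C_s\mid\rho)=C_s,\qquad\mathbb E\big((\hat C_s-C_s)^2\big)\le16\lambda^h\,\frac{M_s^2}{K}.$$
*Its expected time, over the ranks $\rho$ and its own random choices, is $\tilde O(K/r)$.*

**Proof.** *Listing partial maps.* Let $I$ be connected in $T$, and consider the maps of $I$ into the full lists $V_i$ that preserve the edges of $T[I]$. There are at most $|V_1|D^{|I|-1}$ of them if $1\in I$, and at most $2mD^{|I|-2}$ if $|I|\ge2$. Each lies in the sampled lists with probability $s(I)/D^{|I|}$. Hence
$$\mathbb E|\Phi_I|\le\frac{|V_1|\,s(I)}{D}\ \text{ if }1\in I,\qquad\mathbb E|\Phi_I|\le\frac{2m\,s(I)}{D^2}\ \text{ if }|I|\ge2.\tag{10}$$

To list $\Phi_I$, first restrict the adjacency lists to each $V_i(s_i)$, in time $O(m)$. Then grow maps along $T[I]$, starting from the root or from an edge, respectively. Test the non-tree edges at the end. The same bounds hold at each intermediate stage because all $s_i\ge1$. So the expected listing time is $\tilde O(1)$ times the sum of $m$ and the applicable bound in (10).

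*Step 1.* The number of sampled neighbors is a sum of independent indicators with mean at most $s_i$. Such a sum reaches a value $y\ge6s_i$ with probability at most $2^{-y}$, by the Chernoff bound. The check therefore fails with probability at most $hn2^{-\lambda}=O(n^{-k})$, and brute force adds $\tilde O(1)$ expected time. The check itself costs $O(m)$.

*Step 2.* Let $A_i$ be the path from the root to $i$. For $\varphi\in\Phi_{A_i}$, let $f_i(\varphi)$ count its extensions to all descendants of $i$ within the sampled lists. No edge of $H$ joins the subtrees of two different children, so
$$f_i(\varphi)=\prod_{j\text{ child of }i}\ \sum_{\substack{\psi\in\Phi_{A_j}\\ \psi\text{ extends }\varphi}}f_j(\psi),\qquad C_s=\sum_{\varphi\in\Phi_{A_1}}f_1(\varphi).$$
By (10), the expected time is $\tilde O(m+|V_1|L/(rD))=\tilde O(K/r)$.

*Step 3.* By (9), $s(P)>t^3D^2/r^2\ge t^2D^2$. Every $s_i$ is at most $D$, so minimality gives $s(P_3)<tD$. Thus $P_2$ exists, and likewise $s(P_2)<tD$. It follows that $s(P_1)>1$, so $P_1$ is nonempty and contains the root. The sets $I_1,I_2,I_3$ partition the nodes of $H$. Each of them is connected in $T$, as are $I_1\cup I_2$ and $I_2\cup I_3$.

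The product of $s_i$ over the nodes outside $P$ is $s(H)/s(P)<r$. Therefore
$$s(I_2)\ge t,\qquad s(I_3)\ge t,\qquad s(I_2\cup I_3)\le rt^2D^2.$$
The second bound in (10) now gives
$$\mathbb E|\Phi_{I_2\cup I_3}|\le2mrt^2=\frac{r^3}{t}\cdot\frac{K}{2r}.\tag{11}$$
In particular, this set is listed in expected time $\tilde O(K/r)$.

*Step 4.* By (7) and (10), $\Phi_{I_1\cup I_2}$ is listed in expected time $\tilde O(m+M_s/s(I_3))=\tilde O(K/r)$. For each $y\in\Phi_{I_2}$ that occurs in both lists, multiply its numbers of extensions to $I_1$ and to $I_3$. No edge joins $I_1$ and $I_3$, so these products sum to $C_s$.

*Step 5.* Now every two of the three sets are joined by an edge of $H$. Fix a map in $\Phi_{I_1}$ or in $\Phi_{I_3}$. Enter $I_2$ through such an edge, and continue along $T[I_2]$. Since the check in Step 1 passed, each $i\in I_2$ has at most $\lambda s_i$ possible images when it is reached. So at most $a$ maps in $\Phi_{I_2}$ are compatible with the fixed map, and they can be listed in time $\tilde O(a)$. In the same way, a map in $\Phi_{I_1}$ or $\Phi_{I_2}$ is compatible with at most $b$ maps in $\Phi_{I_3}$, and they can be listed in time $\tilde O(b)$.

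This verifies both the degree bounds and the rectangle sizes required in Section 3.3. We also have $a,b\ge t$, and $\kappa\ge1$ by (7). A homomorphism of $H$ is a pairwise compatible triple of maps, so the quantity estimated is $C_s$.

With $Q=|\Phi_{I_1}|$, the first bound in (10) gives $\mathbb E(Qab)\le\lambda^hM_s$. By Theorem 3, the estimate is unbiased given $\rho$, and its mean square error is at most $16\lambda^hM_s/\kappa=16\lambda^hM_s^2/K$. All other branches are exact.

Listing the rectangles costs $\tilde O(Q(a+b))=\tilde O(Qab/r)$. By Theorem 3 and (11), the expected time of the step is
$$\tilde O\left(\frac{\kappa\lambda^hM_s}{r}+\frac t{r^3}\,\mathbb E|F|\right)=\tilde O(K/r).\qquad\square$$

The pattern size enters this proof only through constants and powers of $\log n$. The powers of $r$ and $t$ are the same for all patterns, which is why $\delta$ does not depend on $k$.

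### 3.5 Parameter Settings and Complexities

Algorithm 1 assembles the parts.

**Algorithm 1. GRID-$k$**

**Input:** $G$ and an integer $r\ge2$. **Output:** $\hat\eta_1,\dots,\hat\eta_g$.

1. Set $t$ and the budget by (2), and construct the instances of Theorem 1.
2. For each instance:
   - draw the ranks $\rho$;
   - compute $\hat C_s$ for every shape with $s(H)\le L$;
   - compute $\hat Z$ by (4), with $\hat C_s$ in place of $C_s$.
3. Combine the values $\hat Z$ with the coefficients of Theorem 1.

**Theorem 5 (main result).** *Fix $k\ge3$, and let $\delta=(3-\omega)/(9+\omega)$. For every graph $G$ as in Section 2, the following hold.*

*(a) For every $K\ge1$, estimates satisfying (1) can be computed in expected time $\tilde O(m+m^\delta K^{1-\delta})$.*

*(b) For every $\varepsilon\in(0,1)$, one can compute in expected time $\tilde O(m+m^\delta\varepsilon^{-2+2\delta})$ estimates that, with probability at least $1-1/n$, give every count within $\varepsilon N$ and the frequency vector within $\varepsilon$ in $\ell_1$ distance.*

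**Proof.** (a) If $K\ge n^{2k}$, brute force takes time $\tilde O(K^{1/2})$, which suffices. Assume $K<n^{2k}$, so that all parameters are polynomial in $n$.

Run Algorithm 1, and write $K^*=4mt^3/r$ for the budget that it uses. For each instance, $L\ge1$ by (9), and Theorems 2 and 4 give $\mathbb E(\hat Z)=|\Phi|$. Write $\|X\|_2=\mathbb E(X^2)^{1/2}$. Since $D^hM_s/s(H)=M$, the same theorems give
$$\big\|\hat Z-|\Phi|\big\|_2\le\big\|Z-|\Phi|\big\|_2+\sum_{s(H)\le L}|c_s|\frac{D^h}{s(H)}\|\hat C_s-C_s\|_2=\tilde O\left(\frac M{\sqrt{K^*}}\right).$$
By Theorem 1, the $\hat\eta_i$ are unbiased and their total variance is at most $\Lambda N^2/K^*$, where $\Lambda=\tilde O(1)$ is an explicit function of $k$ and $n$. There are $\tilde O(1)$ instances and shapes, so the expected time is $\tilde O(K^*/r)$.

Choose the least $r\ge2$ for which $K^*\ge\Lambda K$. Then (1) holds. By (2),
$$K^*=\Theta(mr^{12/\beta-1})=\Theta(mr^{1/\delta}).$$
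Minimality of $r$ gives $K^*=O(m+\Lambda K)$, and hence
$$K^*/r=O\big(m^\delta(K^*)^{1-\delta}\big)=\tilde O(m+m^\delta K^{1-\delta}).$$

(b) Take $K=16g^2/\varepsilon^2$. By Chebyshev's inequality, each estimate is within $\varepsilon N/(2g)$ of its count with probability at least $3/4$. Take coordinatewise medians of $O(\log n)$ independent runs, and replace negative values by zero. With probability at least $1-1/n$, the resulting vector $\tilde\eta$ satisfies $\|\tilde\eta-\eta\|_1\le\varepsilon N/2$. In that case
$$\left\|\frac{\tilde\eta}{\|\tilde\eta\|_1}-\frac\eta N\right\|_1\le\frac{2\|\tilde\eta-\eta\|_1}{N}\le\varepsilon.\qquad\square$$

### 3.6 Dense Graphs

If $m=\Omega(n^2)$, then convexity and the last inequality in the proof of Theorem 1 give $N=\Theta(n^k)$. At this scale we can afford to compute the box counts exactly, and the saving is larger.

We also use Coppersmith's theorem [20] (see [21] for its implementation). It states that a $\tau\times\tau^{0.17}$ zero-one matrix can be multiplied by a $\tau^{0.17}\times\tau$ zero-one matrix in time $\tau^2\,\mathrm{polylog}(\tau)$.

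**Theorem 6.** *Fix $k\ge3$. For every graph and every $K\ge1$, unbiased estimates of all graphlet counts with total variance at most $n^{2k}/K$ can be computed in expected time*
$$\tilde O\big(n^2+n^{2\beta}K^{1-\beta}+K^{1-\beta/5}\big).$$
*If $K=O(n^{25/12})$, expected time $\tilde O(n^2)$ suffices.*

**Proof.** As before, assume $K<n^{2k}$. Reduce to homomorphism counts as in Theorem 1, but omit the degree classes. Take $V_i=V$, and let $D$ be the power of two with $n\le D<2n$. Then $M=O(n^k)$. By Theorem 2, grid sampling with a suitable $L=\tilde O(K)$ has the required variance. It remains to compute $C_s$ for a shape with $x:=s(H)\le L$.

By the Chernoff bound, $|V_i(s_i)|\le\lambda s_i$ for all $i$, except with probability $O(n^{-k})$. In the exceptional case, use brute force. Otherwise, if $x\le D^2$, enumerate all $\tilde O(n^2)$ tuples.

Suppose now that $x>D^2$. For any partition $I_1,I_2,I_3$ of the pattern nodes, form a tripartite graph as in [19]. Its nodes are the homomorphisms of the three induced patterns into the sampled lists, and its edges join compatible maps. Its parts have sizes $\tilde O(s(I_j))$, and it has exactly $C_s$ triangles.

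Let $\tau>1$ satisfy $x\ge\max\{D,\tau^2\}^2$. We can find a set of indices whose product lies in $[\tau,\max\{D,\tau^2\}]$: take one index with $s_i\ge\tau$ if there is one, and otherwise add indices until the product reaches $\tau$. Choose $I_1$ in this way, then choose $I_2$ in this way from the remaining indices. Let $I_3$ be the rest.

For the first claim, take $\tau=\min\{x^{1/5},x/D^2\}$. Then $x/\max\{D^2,\tau^4\}\ge\tau$, so the construction applies and all three products are at least $\tau$. Counting triangles with square blocks of side $\lceil\tau\rceil$ costs
$$\tilde O(x/\tau^\beta)=\tilde O\big(x^{1-\beta/5}+D^{2\beta}x^{1-\beta}\big).$$
This is nondecreasing in $x$, and $x=\tilde O(K)$.

For the second claim, take $\tau=\sqrt D$ and put $y=x/D^2$. Then $s(I_1),s(I_2)\ge\tau$ and $s(I_3)\ge y$. Moreover $y=\tilde O(D^{1/12})$, so $\lceil y\rceil\le\tau^{0.17}$ for large $n$. Split the matrix product with inner index $I_3$ into $\tilde O(x/(\tau^2y))$ products of dimensions $\lceil\tau\rceil\times\lceil y\rceil\times\lceil\tau\rceil$. By Coppersmith's theorem, the total cost is $\tilde O(x/y)=\tilde O(n^2)$. □

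## 4 Evaluation

Our evaluation is analytical. We report no experiments.

### 4.1 The Range in Which the Monte Carlo Cost Is Necessary

Theorem 5 gains over sampling only when $K$ exceeds $m$. The next theorem shows that this restriction belongs to the problem. It adapts the classical lower bound for estimating an average (see [22]).

**Theorem 7.** *Let $k\ge3$, and let $m$ be a multiple of $2k$. Suppose that a randomized algorithm makes at most $q$ degree, neighbor and adjacency queries. Suppose also that it estimates the number of induced $k$-cycles with mean square error at most $N^2/K$ on every 2-regular graph with $m$ edges. Then*
$$q\ge\min\left\{\frac m{4k},\ \frac K{24k^2}-2\right\}.$$

**Proof.** Divide the nodes into $\ell=m/(2k)$ fixed blocks of size $2k$. Draw $p$ uniformly from $[0,1]$. Independently make each block two $k$-cycles with probability $p$, and one $2k$-cycle otherwise. Always $N\le m$. The number $\eta$ of induced $k$-cycles is twice the number of blocks of the first type.

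Each query can be answered by revealing the type of at most one block. Suppose $q\le\ell/2$. We may assume that exactly $q$ types are revealed, and we call these data $X$. Given $p$, the revealed and unrevealed types are independent Bernoulli variables, however the blocks were selected. By the law of total variance,
$$\mathrm{Var}(\eta\mid X)\ge4(\ell-q)^2\,\mathrm{Var}(p\mid X)\ge\ell^2\,\mathrm{Var}(p\mid X).$$
The number $j$ of revealed blocks of the first type is uniform on $\{0,\dots,q\}$, and the posterior of $p$ is $\mathrm{Beta}(j+1,q-j+1)$. Averaging its variance over $j$ gives $1/(6(q+2))$. No estimator has average square error below $\mathbb E(\mathrm{Var}(\eta\mid X))$. Hence $m^2/K\ge\ell^2/(6(q+2))$, which is the claim. □

### 4.2 Comparison with Prior Art

Table 2 compares the running times, using $\omega=2.372$.

**TABLE 2. Time to estimate graphlet frequencies to additive error $\varepsilon$, omitting logarithmic factors**

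| Method | Graphlet size | Graphs | Time |
|---|---|---|---|
| Wedge and path sampling [4], [5] | 3, 4 | all | $m+\varepsilon^{-2}$ |
| MOSS-5 [1] | 5 | all | $m+\varepsilon^{-2}$ |
| Uniform sampling [7] | any fixed $k$ | all | $m+\varepsilon^{-2}$ |
| Theorem 5 | any fixed $k$ | all | $m+m^{0.056}\varepsilon^{-1.89}$ |
| Theorem 6 | any fixed $k$ | $m=\Omega(n^2)$ | $m+m^{0.628}\varepsilon^{-0.744}+\varepsilon^{-1.75}$ |
| Theorem 6, for $\varepsilon\ge n^{-25/24}$ | any fixed $k$ | $m=\Omega(n^2)$ | $m$ |

The term $\varepsilon^{-2}$ in the earlier bounds does not come from loose analysis. If one trial of a sub-method of MOSS-5 returns type $i$ with probability $\pi_i>0$, then its estimator has variance exactly $\eta_i^2(1/\pi_i-1)/K$ after $K$ trials [1]. This is $\Omega(N^2/K)$ whenever $\eta_i=\Omega(N)$ and $\pi_i$ is bounded away from 1.

Theorem 5 also compares favorably with enumeration. With $K=N$, it gives every count with standard error at most $\sqrt N$ in time $\tilde O(m+m^\delta N^{1-\delta})$. If $N\ge m^{1+\Omega(1)}$, this is polynomially less than the number of objects counted.

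The comparison has three limits. First, for a rare graphlet, or on a graph whose graphlets are almost all stars, the variance of MOSS-5 can be far below $N^2/K$. We claim no improvement in those cases. Second, exact counting becomes preferable when $\varepsilon$ is small enough. Third, the factors hidden in $\tilde O$ are large, so we claim no practical speedup at the input sizes of [1].

## 5 Related Work

The samplers [1], [4], [5], [6] draw spanning trees and correct for their multiplicities. Bressan [7] draws exactly uniform graphlets in $k^{O(k)}\log n$ expected time each, after $O(nk^2\log k+m)$ preprocessing. This gives the best earlier bound that we know for the frequency vector at general $k$. Our choice of a root of nearly maximum degree follows the same idea as his node ordering. Recent work treats the streaming model [23] and 6-node bipartite motifs [24], and its estimators still average random samples.

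Matrix multiplication has long been used for exact counting, and the reduction from a pattern to a triangle is due to Nešetřil and Poljak [19]. Tětek [25] and Censor-Hillel, Even and Vassilevska Williams [26] combine it with node sampling to approximate triangle and cycle counts. These are the closest earlier algorithms. They improve the dependence on the number of copies for a given relative error, with polynomial dependence on that error. We improve the dependence on the error itself. For approximate matrix products, Uffenheimer and Weinstein [28] similarly turn faster multiplication into a better tradeoff between time and accuracy.

The signed sum (4) is Smolyak's construction [14] in the form of [15]. Multi-index Monte Carlo [16] uses such mixed differences to attain cost $\varepsilon^{-2}$ for discretized problems under regularity assumptions. Here the differences are taken between nested random node samples, and connectivity of the pattern supplies their decay. Product-form estimators [27] also evaluate many combinations of a few sampled coordinates, and are efficient when the integrand factorizes suitably.

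Abboud, Bringmann, Khoury and Zamir [17] remove dense pieces between neighborhoods and handle them by matrix multiplication, in order to reduce the number of short cycles in hardness reductions. We use that idea to reduce variance. Gupta, Roughgarden and Seshadhri [29] earlier showed that graphs with many closed wedges contain dense clusters. The recursion on a depth-first search tree is standard in constraint satisfaction [18].

## 6 Conclusions and Future Work

For every fixed graphlet size and every graph, the worst-case additive accuracy of $K\ge m$ uniform samples can be obtained in expected time $\tilde O(m^\delta K^{1-\delta})$, with an absolute constant $\delta>0$. For $K\le m$, a cost of order $K$ is necessary. The square-root rate of graphlet sampling is therefore optimal only until the budget reaches the size of the graph.

We do not know the best value of $\delta$. It also remains open whether a polynomial gain is possible without fast matrix multiplication, and for which rare graphlets the finer variance bound $\eta_iN/K$ can be reached polynomially faster than by sampling.
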